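# How Many Bellman Backups Does a Weak Nash Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many applications of a Bellman operator (backups) are needed to find a stationary weak ε-Nash equilibrium of a general-sum Markov game, when all other computation is free. We consider two-player turn-based games with $S\ge\varepsilon^{-3}$ states, discount $1/2$, bounded concentrability and a large constant number of actions. Backups are accurate to a small constant times $\varepsilon$. For small $\varepsilon$ and the $L_p$ norm with $1\le p\le2$, we prove that $\Theta(\varepsilon^{-2}\log S)$ backups are necessary and sufficient. Zero-sum games need only $O(\log(1/\varepsilon))$. If the algorithm may instead ask arbitrary yes/no questions about the transitions out of one state at a time, it needs $\Theta(S\varepsilon^{-2}\log S)$ questions. Finally, the classical $L_\infty$ notion of ε-Nash equilibrium needs $\Omega(\varepsilon^2S/\log S)$ backups.

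## 1 Introduction

Many algorithms for sequential decision making use the dynamics of their environment in only one way: they apply a Bellman operator to a value function. In Markov Decision Processes (MDPs) and zero-sum Markov Games (MGs), few such backups are needed. At a fixed discount, value iteration reaches accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ backups, whatever the number of states. It also tolerates errors of order $\varepsilon$ in each backup [Shapley, 1953, Pérolat et al., 2015].

General-sum MGs behave differently. Value iteration may cycle, and equilibrium Q-values do not determine equilibrium strategies [Zinkevich et al., 2006]. Pérolat et al. [2017] therefore proposed to minimize two Bellman residuals per player. They proved that these residuals control a *weak* ε-Nash equilibrium, in which the gain from deviating is measured in $L_p$ norm over states. Evaluating their objective takes one backup per player. They give no bound on the number of backups needed to make it small.

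Later hardness results concern running time. Stationary ε-Nash equilibria in $L_\infty$ norm are PPAD-hard [Daskalakis et al., 2023, Jin et al., 2023]. For the averaged notion at constant $\varepsilon$, Daskalakis et al. [2023] and Farina et al. [2026] prove hardness under the PCP-for-PPAD conjecture. These results do not bound the number of backups when computation is free. The unconditional query and communication bounds of Babichenko [2016] and Babichenko and Rubinstein [2017] rely on many players or many actions. Sami and Twigg [2008] give communication bounds for distributed Markov chains, which have no strategic players.

We give unconditional bounds for two players and a constant number of actions. The table refers to the class of games in Definition 3, with $\varepsilon$ small, $S\ge\varepsilon^{-3}$, and backups accurate to a small constant times $\varepsilon$.

| Norm | Backups necessary | Backups sufficient |
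|---|---|---|
| $1\le p\le2$ | $\Omega(\varepsilon^{-2}\log S)$ | $O(\varepsilon^{-2}\log S)$ |
| fixed $2<p<\infty$ | $\Omega\big(\varepsilon^{-2}\log S+\min\{\varepsilon^{-p},\varepsilon^2S/\log S\}\big)$ | $O(\varepsilon^{-p}\log S)$ |
| $p=\infty$ | $\Omega(\varepsilon^2S/\log S)$ | not studied |

So no method based on such backups converges geometrically, or at a rate independent of $S$. On the other hand, at fixed $\varepsilon$, the weak notion is exponentially cheaper than the classical one.

We first fix the notation and the access models. We then prove the upper bound, the matching lower bound (our main result), and the bound for large $p$. We end with the consequences for batch data.

## 2 Background

An MG has $S\ge2$ states, $N$ players, at most $A$ joint actions per state, rewards $r^i(s,a)\in[-1,1]$, a kernel $P(\cdot|s,a)$ and a discount $\gamma\in[0,1)$. It is *turn-based* if only one player has a choice in each state. We write $P_{s,a}u=\sum_{s'}P(s'|s,a)u(s')$.

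Strategies are stationary and may be randomized. For a joint strategy $\pi$, let
$$\mathcal T^i_\pi v(s)=E_{a\sim\pi}[r^i(s,a)+\gamma P_{s,a}v],\qquad \mathcal T^{*i}_{\pi}v(s)=\max_{a^i}E_{a^{-i}\sim\pi^{-i}}[r^i(s,a)+\gamma P_{s,a}v].$$
Their fixed points are the value $v^i_\pi$ and the best-response value $v^{*i}_\pi$.

Let $\mu$ be uniform on states. The strategy $\pi$ is a *weak ε-Nash equilibrium in $L_p$* if
$$\mathrm{Gap}_p(\pi):=\Big(\frac1N\sum_i\|v^{*i}_\pi-v^i_\pi\|_{\mu,p}^p\Big)^{1/p}\le\varepsilon .$$
The gap is nondecreasing in $p$, and $p=\infty$ gives the classical notion.

For a distribution $\nu$ on states, the residual objective and the concentrability coefficient are
$$f_{\nu,p}(\pi,v)=\frac1N\sum_i\Big(\|\mathcal T^{*i}_\pi v^i-v^i\|^p_{\nu,p}+\|\mathcal T^i_\pi v^i-v^i\|^p_{\nu,p}\Big),$$
$$C_\infty(\mu,\nu)=\sup_\pi\big\|(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1}/\nu^\top\big\|_\infty ,$$
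where $P_\pi$ is the transition matrix under $\pi$. Theorem 1 of Pérolat et al. [2017] states that, for $1<p<\infty$ and all $\pi,v,\nu$,
$$\mathrm{Gap}_p(\pi)^p\le\frac{2^{p-1}C_\infty(\mu,\nu)}{(1-\gamma)^p}\,f_{\nu,p}(\pi,v).\tag{1}$$

We set $C^*=\inf_\nu C_\infty(\mu,\nu)$, and we call $\Delta^i=\mathcal T^{*i}_\pi v^i_\pi-v^i_\pi$ the one-step regret.

**Lemma 1.** (a) We have $0\le\Delta^i\le v^{*i}_\pi-v^i_\pi$.

(b) Let $\bar P(s,s')=\max_aP(s'|s,a)$. If $h\ge0$ satisfies $h\ge1+\gamma\bar Ph$, then $C^*\le(1-\gamma)\max h$.

*Proof.* For (a), $v^{*i}_\pi=\mathcal T^{*i}_\pi v^{*i}_\pi\ge\mathcal T^{*i}_\pi v^i_\pi\ge v^i_\pi$.

For (b), iterating the hypothesis gives $\sum_t\gamma^t\bar P^t1\le h$. So the measure $\mu^\top\sum_t\gamma^t\bar P^t$ has mass at most $\max h$. It dominates every $\mu^\top(I-\gamma P_\pi)^{-1}$, and we normalize it to obtain $\nu$. ∎

Below, $H$ denotes entropy in nats, and $H(\delta)$ is that of a Bernoulli variable. We set $\operatorname{sgn}0=1$. The concentration inequalities we use are in Boucheron et al. [2013].

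## 3 Backups and Questions

An algorithm knows the states, actions, rewards and discount. It may randomize, and it has unlimited time and memory. It accesses $P$ in one of two ways.

**Definition 1.** In a *τ-backup*, the algorithm submits $u\in[-1,1]^S$. For every pair $(s,a)$ it receives a number within $\tau$ of $P_{s,a}u$.

As in approximate dynamic programming, the errors are arbitrary within this tolerance.

**Definition 2.** In a *question*, the algorithm chooses a state $s$ and any property of $(P(\cdot|s,a))_a$. It learns whether the property holds.

An algorithm *finds* an equilibrium on a class of games if it returns one with probability at least $1/2$, for every game in the class and every valid way of answering. Costs are worst-case.

**Definition 3.** The class $\mathcal M_S$ consists of the two-player turn-based MGs with $S$ states, $\gamma=1/2$, $C^*\le5$ and at most $A_0$ actions per state. Here $A_0$ is an absolute constant fixed in Section 5.1.

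## 4 Bellman Residual Minimization with Few Backups

The algorithm keeps a model of the kernel and corrects it along that model's own equilibrium values. The correction is the exponentiated gradient update [Kivinen and Warmuth, 1997], used as in the query-answering method of Hardt and Rothblum [2010].

**Theorem 1.** Let $2\le p<\infty$ and $\varepsilon>0$, and consider any MG with $C^*\le C$. Put
$$\tau=\frac{\varepsilon(1-\gamma)^2}{8(2AC)^{1/p}},\qquad L=\lceil\tau^{-p}\ln S\rceil .$$
A weak ε-Nash equilibrium in $L_p$ can be found with $NL$ τ-backups, or with $6NSAL$ questions.

*Proof.* Start from the uniform kernel $\hat P$. In each of $L$ rounds, do the following.

1. Compute an exact stationary Nash equilibrium $\pi$ of the game with kernel $\hat P$, which exists [Fink, 1964]. Let $v^i$ be its values in that game, and let $u^i=(1-\gamma)v^i$.
2. With $N$ backups, obtain estimates $\tilde e^i_{s,a}$ within $\tau$ of $e^i_{s,a}=(P_{s,a}-\hat P_{s,a})u^i$. Set $\lambda^i_{s,a}=\operatorname{sgn}(\tilde e^i_{s,a})(|\tilde e^i_{s,a}|-\tau)_+$.
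3. Multiply $\hat P(\cdot|s,a)$ by $\exp(h_{s,a})$, where $h_{s,a}=\frac1N\sum_i\lambda^i_{s,a}u^i$, and normalize.

Return the strategy of a uniformly random round.

Fix $(s,a)$ and drop it from the notation. We have $\lambda^ie^i\ge(\lambda^i)^2$ and $|e^i|-2\tau\le|\lambda^i|\le2$. By Hoeffding's lemma, one round decreases $\mathrm{KL}(P\|\hat P)$ by
$$Ph-\ln\hat P\exp(h)\ \ge\ (P-\hat P)h-\tfrac12\|h\|_\infty^2\ \ge\ \frac1{2N}\sum_i(\lambda^i)^2 .$$
The initial divergence is at most $\ln S$. So the mean of $|\lambda^i|^p$ over rounds and players is at most $2^{p-1}(\ln S)/L\le(2\tau)^p$. By Minkowski's inequality, the mean of $|e^i|^p$ is at most $(4\tau)^p$.

Both residuals of $(\pi,v^i)$ vanish in the model. In the true game, they are therefore at most $\max_a|e^i_{s,a}|/(1-\gamma)$ in absolute value at $s$. Hence, for every $\nu$, the mean of $f_{\nu,p}$ over rounds is at most $2A(4\tau)^p/(1-\gamma)^p$. By (1), $E\,\mathrm{Gap}_p^p\le\varepsilon^p/2$, and Markov's inequality concludes.

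With questions, ask for the sign of $e^i$, then compare $|e^i|$ with $\tau,2\tau,\dots$ in turn. This takes at most $2+|e^i|/\tau$ questions, which is at most $6$ on average over rounds and players. ∎

## 5 A Matching Lower Bound

We build a game whose equilibria are fixed points of a random threshold network with hidden wiring. We then prove two facts about an algorithm that asks few questions. It cannot create many ties, so it cannot exploit mixed strategies. It also cannot find an approximate Boolean fixed point.

### 5.1 The Game

Fix $\eta=10^{-7}$. Then fix $\delta\in(0,1/2)$ and an integer $k\ge10^6/\delta$ such that
$$H(\delta)+2\delta+(3/4)^k\le\eta^2/2 .\tag{2}$$
Set $A_0=2^k$.

Given integers $K$ and $m$, let $n=Km$ and split $[n]$ into $K$ blocks of size $m$. Let $(k+3)n\le S\le2(k+3)n$. Each $\ell\in[n]$ has two *gates* $g_\ell^{\pm1}$ and $k$ *sensors* $s_{\ell1},\dots,s_{\ell k}$. The remaining states are *blank*, and one of them is called $o$.

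Each sensor $s=s_{\ell j}$ has a public bias $b_s=\ell/(10n)$ and hidden data $\omega_s=(\sigma_h,\xi_h)_{h\le K}$. Here $\sigma_h$ is uniform in block $h$ and $\xi_h$ is a uniform sign. All these variables are independent, within and across sensors.

- **At a sensor $s$**, player 1 chooses $a\in\{\pm1\}$. The rewards are $r^1=ab_s/(2\sqrt K)$ and $r^2=a$. The next state is $g_{\sigma_h}^{a\xi_h}$, with $h$ uniform in $[K]$.
- **At a gate $g_\ell^\xi$**, player 2 chooses $a\in\{\pm1\}^k$. The rewards are $r^1=\xi\prod_ja_j$ and $r^2=0$. An index $j$ is drawn uniformly. The next state is $s_{\ell j}$ if $a_j=1$, and $o$ otherwise.
- **At a blank state**, the rewards are zero and the next state is a uniform gate.

Apply Lemma 1(b) with the values $9$, $8$ and $5$ on sensors, gates and blank states. It shows that the game is in $\mathcal M_S$.

For $z\in\mathbb R^n$, define
$$\varphi_s(z)=\frac1{\sqrt K}\sum_h\xi_hz(\sigma_h)=\langle w_s,z\rangle,\qquad y_s(z)=\operatorname{sgn}(\varphi_s(z)+b_s),\qquad\Gamma_\ell(z)=\prod_jy_{s_{\ell j}}(z).$$
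The vector $w_s$ has Euclidean norm $1$. We call $x\in\{\pm1\}^n$ *nearly fixed* if $\Gamma_\ell(x)=x(\ell)$ for all but at most $\delta n$ indices $\ell$.

For a function $u$ on gates with mean $\bar u$, put $F_s(u)=\sqrt K\max_a|P_{s,a}u-\bar u|$. If $u(g^\xi_\ell)=\xi z(\ell)$, then $F_s(u)=|\varphi_s(z)|$.

**Lemma 2.** Let $u$ depend arbitrarily on the hidden data, with $\|u\|_\infty\le1$. Then $E\operatorname{avg}_sF_s(u)\le5$. Moreover, if $\operatorname{avg}|u|\to0$ in probability along a sequence of games, then $\operatorname{avg}_sF_s(u)\to0$ in probability.

*Proof.* Let $\mathcal U_\alpha$ be the set of $\{0,\pm1\}$-valued functions supported on at most a fraction $\alpha$ of the gates. For fixed $u\in\mathcal U_\alpha$, each $\sqrt K(P_{s,a}u-\bar u)$ is centered with variance at most $\alpha$. So $EF_s(u)\le2\sqrt\alpha$.

Changing one of the $knK$ hidden pairs changes $\operatorname{avg}_sF_s(u)$ by at most $2/(kn\sqrt K)$. By bounded differences, this average is sub-Gaussian with variance factor $1/(kn)$. Thus
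$$E\max_{u\in\mathcal U_\alpha}\operatorname{avg}_sF_s(u)\le2\sqrt\alpha+\sqrt{2\ln|\mathcal U_\alpha|/(kn)} .$$
The right side is at most $5$. It tends to $0$ with $\alpha$, uniformly in $K$ and $m$, because $\ln|\mathcal U_\alpha|\le2n(H(\alpha)+\alpha)$ for $\alpha\le1/2$. Since $F_s$ is a seminorm, the bound extends to $[-1,1]$-valued functions with the same supports. Taking $\alpha=1$ gives the first claim.

For the second claim, write $u=u1_{|u|\le\alpha}+u1_{|u|>\alpha}$. The first part contributes at most $5\alpha$ in expectation. With probability tending to $1$, the second part is supported on at most a fraction $\alpha$ of the gates. Let $\alpha\to0$. ∎

### 5.2 What Few Questions Reveal

In Sections 5.2 to 5.4, we consider a sequence of games and deterministic algorithms such that
$$K\to\infty,\qquad m\to\infty,\qquad E[\text{number of questions}]=o(nK\ln m).\tag{3}$$
Inequalities are asserted far enough along the sequence.

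Only questions about sensors are informative. Given the answers so far, the $\omega_s$ are independent, and each is uniform on some set $\Omega_s$. We drop questions whose answer is already determined.

We may assume that every question is *balanced*, meaning that both answers have conditional probability at least $1/3$. Indeed, suppose one answer corresponds to a set $Y$ with $0<|Y|<|\Omega_s|/3$. Ask first whether $\omega_s$ lies in a fixed set of size $\lceil|\Omega_s|/2\rceil$ between $Y$ and $\Omega_s$. This question is balanced. With probability at least $2/5$ the answer is no, which settles the original question. Otherwise repeat, until the original question is itself balanced. The expected cost grows by a factor of at most $5/2$.

Write $E_t$ and $\Pr_t$ for conditioning on the first $t$ answers. Choose positive $\theta\to0$ such that the expected number of questions is at most $\theta^2nK\ln m$. Call a sensor *spent* once it has received $D=\lceil\theta K\ln m\rceil$ questions. The expected number of spent sensors is at most $\theta n$.

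**Lemma 3.** Suppose $s$ has received at most $D$ questions, and draw $\omega,\omega'$ independently and uniformly from $\Omega_s$. The expected fraction of indices $h$ with $\sigma_h=\sigma'_h$ is at most
$$\kappa:=\frac{\ln2+(D/K)\ln3}{\ln m}\longrightarrow0 .$$

*Proof.* Balance gives $|\Omega_s|\ge3^{-D}(2m)^K$. By subadditivity of entropy, $\sum_h(\ln m-H(\sigma_h))\le D\ln3$. Let $q_h$ be the largest atom of $\sigma_h$. Then $H(\sigma_h)\le\ln2+(1-q_h)\ln m$ and $\Pr(\sigma_h=\sigma_h')\le q_h$. Average over $h$. ∎

### 5.3 Ties Are Rare

The next proof uses Gaussian smoothing and a change of measure, in the PAC-Bayesian manner [Catoni, 2007].

**Lemma 4.** Let $z\in[-1,1]^n$ be determined by the answers, and let $s$ be an independent uniform sensor. For every integer $M\ge1$,
$$\limsup\Pr\Big(|\varphi_s(z)+b_s|\le\frac1{80M}\Big)\le\frac2M .$$

*Proof.* Let $\psi(x)=\big|M^{-1}\sum_{d=0}^{M-1}e^{20\pi\mathrm idx}\big|^2$. It takes values in $[0,1]$, and it is at least $1/2$ when $|x|\le1/(80M)$. So it suffices to prove
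$$\limsup E\,\psi(\varphi_s(z)+b_s)\le1/M .\tag{4}$$
Rounding each coordinate of $z$ to one of $J$ equally spaced values changes this expectation by $O_M(1/J)$, by Lemma 2. We may therefore assume that $z$ lies in a grid of $J^n$ points, with $J$ fixed.

*Smoothing.* Fix $R>0$ and let $G\sim\mathcal N(0,RI_n)$. Obtain $\tilde\psi$ from $\psi$ by multiplying the coefficient of each $e^{\mathrm i\lambda x}$ by $e^{\lambda^2R/2}$. Then $\tilde\psi$ is real and bounded by some $B=B(M,R)$. For every unit vector $w$,
$$E_G\,\tilde\psi(x+\langle w,G\rangle)=\psi(x).\tag{5}$$

For fixed $\zeta\in\mathbb R^n$, let $X_{s,t}(\zeta)$ be the martingale $E_t\tilde\psi(\varphi_s(\zeta)+b_s)$, stopped when $s$ becomes spent. Put
$$X_t=\sum_sX_{s,t},\qquad V(\zeta)=\sum_t\operatorname{Var}_{t-1}X_t(\zeta),\qquad W(\zeta)=E_GV(\zeta+G).$$
Given the past, each increment of $X_t$ is determined by one balanced answer. Its squared range is thus at most $9/2$ times its variance. Hoeffding's lemma gives, for every $\zeta$ and $\alpha>0$,
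$$E\exp\big(\alpha(X_\infty-X_0)(\zeta)-\alpha^2V(\zeta)\big)\le1 .$$
The divergence of $\mathcal N(z,RI_n)$ from $\mathcal N(0,RI_n)$ is at most $n/(2R)$. We apply the Donsker–Varadhan inequality to each transcript, then take expectations and use Jensen's inequality. This yields
$$E\,E_G(X_\infty-X_0)(z+G)\le\frac n{2R\alpha}+\alpha\,EW(z).\tag{6}$$

*A bound on $W$ that does not depend on $R$.* Fix a grid point $\zeta$ and put $Y_{s,t}=E_G[X_{s,t}(\zeta+G)^2]$. By the Hermite expansion, a function of $\langle w,G\rangle$ and a function of $\langle w',G\rangle$, both bounded by $B$, have covariance at most $B^2|\langle w,w'\rangle|$. For two draws from $\Omega_s$, the quantity $|\langle w,w'\rangle|$ is at most the fraction in Lemma 3. Expanding the square over two such draws and using (5), we get
$$0\le Y_{s,t}\le1+B^2\kappa\le2 .$$

Suppose question $t$ concerns $s$. Then only $Y_{s,t}$ can move, and its conditional drift is $d_t=E_G\operatorname{Var}_{t-1}X_t(\zeta+G)\ge0$. So $Z_t=\prod_s(4-Y_{s,t})$ satisfies $E_{t-1}Z_t\le e^{-d_t/4}Z_{t-1}$. Since $2^{kn}\le Z_t\le4^{kn}$ and $\sum_td_t=W(\zeta)$, we obtain $Ee^{W(\zeta)/4}\le2^{kn}$. Summing over the grid and using Jensen's inequality gives
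$$EW(z)\le4n(k\ln2+\ln J).\tag{7}$$

*Conclusion.* For $n\ge M$ and every $x$, the average of $\psi(x+b_s)$ over sensors is $1/M$. The sensors all have the same prior, so (5) gives $E_GX_0(z+G)=kn/M$. Also by (5), $E_GX_\infty(z+G)$ is at least $\sum_sE_\infty\psi(\varphi_s(z)+b_s)$ minus the number of spent sensors. With (6) and (7),
$$E\,\psi(\varphi_s(z)+b_s)\le\frac1M+\theta+\frac1{2R\alpha}+4\alpha\ln(2J).$$
Take the upper limit along the sequence, then let $R\to\infty$, and then $\alpha\to0$. This proves (4). ∎

### 5.4 Boolean Fixed Points Are Out of Reach

We examine each candidate at the moment when its image under $\Gamma$ starts to become predictable. Combining a first-moment bound with a continuity argument is in the spirit of the overlap gap method [Gamarnik, 2021].

**Lemma 5.** If $\hat x\in\{\pm1\}^n$ is determined by the answers, then $\limsup\Pr(\hat x\text{ is nearly fixed})\le1/10$.

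*Proof.* For $x\in\{\pm1\}^n$, define
$$\beta_{s,t}(x)=E_ty_s(x),\qquad\lambda_{\ell,t}(x)=\operatorname{avg}_j|\beta_{s_{\ell j},t}(x)|,\qquad\Lambda_t(x)=\#\{\ell:\lambda_{\ell,t}(x)>3/4\}.$$
Under the prior, $\varphi_s(x)$ is a normalized sum of $K$ independent signs. It falls in an interval $I$ with probability at most $|I|/2+K^{-1/2}$. Hence $\beta_{s,0}(x)=\Pr(|\varphi_s(x)|\le b_s)$ lies in $[0,1/4]$ and does not depend on $x$. In particular $\Lambda_0(x)=0$. Each question changes $\Lambda_t(x)$ by at most $1$.

*Step 1: an unpredictable point is rarely nearly fixed.* Given the answers, the $\Gamma_\ell(x)$ are independent. Moreover,
$$|E_t\Gamma_\ell(x)|=\prod_j|\beta_{s_{\ell j},t}(x)|\le\lambda_{\ell,t}(x)^k .$$
Suppose $\Lambda_t(x)\le\delta n+1$. A union bound over the set of violated indices, followed by (2), gives
$$\Pr\nolimits_t(x\text{ is nearly fixed})\le e^{H(\delta)n}\Big(\frac{1+(3/4)^k}2\Big)^{(1-2\delta)n-1}\le2^{1-n}e^{\eta^2n/2}.\tag{8}$$

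*Step 2: predictability is stable.* Call $x,x'$ *neighbors* if they differ in at most $\eta n$ coordinates. For neighbors, $\varphi_s(x-x')$ is centered with variance at most $4\eta$. So
$$\Pr(y_s(x)\ne y_s(x'))\le\Pr(|\varphi_s(x)+b_s|\le0.01)+4\eta\cdot10^4\le1/32 .$$
Put $d_\ell=\operatorname{avg}_j|y_{s_{\ell j}}(x)-y_{s_{\ell j}}(x')|$. These variables are independent, and Hoeffding's inequality gives $\Pr(d_\ell>1/8)\le e^{-k/512}$.

Let $U$ be the maximum of $\#\{\ell:d_\ell>1/8\}$ over all pairs of neighbors. Then $Ee^{kU/512}\le4^n2^n$, so $EU\le1100n/k$.

Call time $t$ *good* if $E_tU\le\delta n/32$, at most $\delta n/4$ sensors are spent, and $t\le n^2$. This is determined by the first $t$ answers. By Doob's and Markov's inequalities, all times of the run are good with probability at least $9/10-o(1)$.

We have $E_td_\ell\le1/8+2\Pr_t(d_\ell>1/8)$. So at a good time, every pair of neighbors has at most $16E_tU\le\delta n/2$ indices with $E_td_\ell>1/4$. Since $\lambda_{\ell,t}(x)\le\lambda_{\ell,t}(x')+E_td_\ell$, it follows that
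$$\Lambda_t(x)\le\#\{\ell:\lambda_{\ell,t}(x')>1/2\}+\delta n/2 .\tag{9}$$

*Step 3: few points are predictable.* Fix a transcript at a good time and an unspent sensor $s$. Let $x'$ be uniform on the cube. For each value of $\omega_s$, the function $y_s(x')$ is the same symmetric function of $K$ signed coordinates, with mean $\beta_{s,0}$.

Suppose two values of $\omega_s$ share $q$ coordinates. Only Fourier coefficients on nonempty subsets of these coordinates contribute to the covariance of the two functions. By symmetry, they carry a fraction $\binom qd/\binom Kd\le q/K$ of the Fourier weight of each degree $d\ge1$. So the covariance is at most $q/K$, and Lemma 3 gives $\operatorname{Var}_{x'}\beta_{s,t}(x')\le\kappa$.

If $\ell$ has no spent sensor, we deduce that $\Pr_{x'}(\lambda_{\ell,t}(x')>1/2)\le16\kappa$. Thus, for at least half of all $x'$,
$$\#\{\ell:\lambda_{\ell,t}(x')>1/2\}\le32\kappa n+\delta n/4<\delta n/2 .$$
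By concentration on the cube, all but a fraction $2e^{-\eta^2n}$ of the points have a neighbor in this half. By (9),
$$\#\{x:\Lambda_t(x)\ge\delta n\}\le2^{n+1}e^{-\eta^2n}\quad\text{at every good time.}\tag{10}$$

*Step 4: the first crossing.* By (8), the probability that $\hat x$ is nearly fixed and has $\Lambda(\hat x)<\delta n$ at the end of the run tends to $0$.

In the remaining case, if all times are good, some nearly fixed $x$ satisfies $\delta n\le\Lambda_t(x)\le\delta n+1$ at some good time $t\ge1$. For each $t$, condition on the first $t$ answers and sum (8) over the points in this range, whose number is bounded by (10). The probability of this event is at most
$$n^2\cdot2^{n+1}e^{-\eta^2n}\cdot2^{1-n}e^{\eta^2n/2}\longrightarrow0 .\qquad∎$$

### 5.5 From Equilibria to Fixed Points

**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. Let $K,m\ge1/c_0$, and let a deterministic algorithm ask at most $c_0nK\ln m$ questions in expectation. Then its output satisfies $\mathrm{Gap}_1(\pi)\le c_0/\sqrt K$ with probability less than $1/2$.

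*Proof.* Otherwise there is a sequence satisfying (3), with events $\mathcal E$ of probability at least $1/2$ on which $\mathrm{Gap}_1(\pi)=o(K^{-1/2})$.

Draw $\ell$ and $j$ uniformly and put $s=s_{\ell j}$. We write $X\approx Y$ when $X-Y\to0$ in probability conditionally on $\mathcal E$. Since $k$ is fixed, such a statement about $s$ holds simultaneously for all $k$ sensors of $\ell$. Sensors and gates each form a constant fraction of the states. So Lemma 1(a) gives
$$\sqrt K\Delta^1(s)\approx0,\qquad\Delta^2(g_\ell^{\pm1})\approx0 .$$

Write $v^i=v^i_\pi$, so that $|v^i|\le2$, and let $\bar a_s$ be the mean action at $s$. Define
$$z(\ell)=\frac12\sum_{\xi=\pm1}E_{a\sim\pi(\cdot|g^\xi_\ell)}\prod_ja_j,\qquad z^*(\ell)=\frac{v^1(g_\ell^{+1})-v^1(g_\ell^{-1})}2 .$$
The vector $z$ is determined by the answers.

The Bellman equations at $s$ and at $o$, together with Lemma 2, give
$$v^1(s)-v^1(o)\approx0,\qquad v^2(s)-v^2(o)\approx\bar a_s .$$
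By the first relation and the Bellman equation at the gates, $z^*(\ell)\approx z(\ell)$. By Lemma 2, $\varphi_s(z^*)\approx\varphi_s(z)$.

At $s$, player 1's Q-value for action $+1$ minus that for $-1$ equals $u/\sqrt K$, where $u=\varphi_s(z^*)+b_s$. Therefore
$$2\sqrt K\Delta^1(s)=|u|\,(1-\bar a_s\operatorname{sgn}u).$$
By Lemma 4, $\varphi_s(z)+b_s$ is bounded away from $0$ in probability. Hence $\bar a_s\approx y_s(z)$.

Put $d_j=v^2(s_{\ell j})-v^2(o)$, so that $d_j\approx y_{s_{\ell j}}(z)$. At either gate $g$ of $\ell$,
$$\Delta^2(g)=\frac1{2k}\sum_j|d_j|\;\pi(a_j\ne\operatorname{sgn}d_j\mid g).$$
Hence $\pi(a_j\ne y_{s_{\ell j}}(z)\mid g)\approx0$ for every $j$, and so $z(\ell)\approx\Gamma_\ell(z)$.

Let $\hat x=\operatorname{sgn}z$. Since $\Gamma_\ell(z)=\pm1$, we have $\hat x(\ell)\approx z(\ell)$. Lemma 2, applied to $\frac12(\hat x-z)1_{\mathcal E}$, gives $\varphi_s(\hat x)\approx\varphi_s(z)$. Lemma 4 then gives $y_s(\hat x)\approx y_s(z)$. Thus $\hat x(\ell)\approx\Gamma_\ell(\hat x)$, and $\hat x$ is nearly fixed with probability at least $1/2-o(1)$. This contradicts Lemma 5. ∎

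**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for $0<\varepsilon\le c$, $S\ge1/(c\varepsilon^2)$, $p\in[1,\infty]$ and $\tau>0$. Finding a weak ε-Nash equilibrium in $L_p$ on $\mathcal M_S$ requires

1. at least $c\,S\varepsilon^{-2}\ln(S\varepsilon^2)$ questions, in the model of Definition 2;
2. at least $c\,\varepsilon^{-2}\ln(S\varepsilon^2)/\ln(2+\varepsilon/\tau)$ τ-backups, in the model of Definition 1.

*Proof.* It suffices to treat $p=1$. Decrease $c_0$ so that $c_0^2\le1/(2k+6)$, and take
$$K=\lfloor c_0^2/\varepsilon^2\rfloor,\qquad m=\Big\lfloor\frac S{(k+3)K}\Big\rfloor .$$
For small $c$, we have $K\ge1/c_0$, $m\ge S\varepsilon^2\ge1/c_0$ and $(k+3)n\le S\le2(k+3)n$. We also have $\varepsilon\le c_0/\sqrt K\le2\varepsilon$.

For the first claim, fix the algorithm's coins so that it succeeds with probability at least $1/2$ over the random game. Then apply Proposition 1.

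For the second claim, answer backups exactly at gates and blank states. At a sensor, answer $\bar u+q\tau$, where $q$ is an integer nearest to $(P_{s,a}u-\bar u)/\tau$. Fix the coins as before.

Doubling and bisection find $q$ with $O(\ln(2+|q|))$ questions. By Lemma 2 and Jensen's inequality, one backup is therefore simulated with
$$O\Big(n\ln\big(2+\tfrac1{\tau\sqrt K}\big)\Big)=O\big(n\ln(2+\varepsilon/\tau)\big)$$
questions in expectation. Proposition 1 concludes. ∎

If $S\ge\varepsilon^{-3}$, then $\ln(S\varepsilon^2)\ge\frac13\ln S$. For $1\le p\le2$ and $\tau$ a small constant times $\varepsilon$, both bounds then match Theorem 1, applied with $p=2$, up to constants.

## 6 From Weak to Classical ε-Nash Equilibrium

For large $p$, a small set of states can no longer be neglected. We exploit this with a chain that each backup uncovers by one layer. This is the resisting-oracle idea of Nemirovski and Yudin [1983].

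**Theorem 3.** Let $p\in[1,\infty]$, $0<\varepsilon<1/144$ and $0<\tau\le1$. Suppose $L$ τ-backups suffice to find a weak ε-Nash equilibrium in $L_p$ on the games of $\mathcal M_S$ with at most two actions per state. Then
$$L+2>\min\Big\{\frac{(144\varepsilon)^{-p}}8,\ \frac{\tau^2S}{40\ln S}\Big\},$$
where the first term is infinite for $p=\infty$.

*Proof.* Assume the contrary, and let $K=\lfloor(S-1)/(3(L+2))\rfloor$. Then $K\ge S/(4(L+2))\ge10\tau^{-2}\ln S$.

*The game.* There are layers $0,\dots,L+1$. Each has $K$ sensors, and each sensor $s$ has two gates $g_s^{\pm1}$. All other states, including $o$, are absorbing with zero rewards. Each sensor has a sign $\chi_s$. It equals $1$ in layer $0$, and it is hidden, independent and uniform elsewhere.

- At $g_s^\xi$, player 2 chooses $a=\pm1$, and $(r^1,r^2)=(\xi a,0)$. The next state is $s$ if $a=1$, and $o$ otherwise.
- At a sensor $s$, player 1 chooses $a=\pm1$, and $(r^1,r^2)=(0,a)$. In layer $d\ge1$, the next state is $g_{s'}^{a\chi_s\chi_{s'}}$, with $s'$ uniform in layer $d-1$. In layer $0$, only $a=1$ is available, and it leads to $o$.

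Lemma 1(b) applies with the same values as in Section 5.1.

Given $\pi$, let $z(s)$ be the mean action averaged over the two gates of $s$. Let $\alpha_d$ be the average of $\chi_sz(s)$ over layer $d$.

*The last layer stays hidden.* For $s$ in layer $d\ge1$,
$$P_{s,a}u=\bar u_{d-1}+a\chi_s\operatorname{avg}_{s'}\chi_{s'}\frac{u(g^{+1}_{s'})-u(g^{-1}_{s'})}2,$$
where $\bar u_{d-1}$ is the mean of $u$ on the gates of layer $d-1$.

Answer backup $t$ with $\bar u_{d-1}$ at the sensors of each layer $d>t$, and exactly elsewhere. The $t$-th submitted function is then independent of the signs in layers $t$ and above. By Hoeffding's inequality, all answers are valid except with probability $2L^2e^{-K\tau^2/2}$. The actual oracle replaces any invalid answer by the exact one.

In the idealized run, the output is independent of the signs in layer $L+1$. So $\alpha_{L+1}<2/3$ in the actual run with probability at least
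$$1-2L^2e^{-K\tau^2/2}-e^{-2K/9}>1/2 .$$

*Small regrets reveal the signs.* Each player is rewarded only at every second step. Hence $v^2_\pi$ at a sensor, and $v^1_\pi$ at a gate, are within $1/3$ of the mean immediate reward.

Let $e_s$ be the probability of playing $-\chi_s$ at a sensor $s$ of layer $d$. If $\alpha_{d-1}\ge2/3$, then action $\chi_s$ is better by at least $1/3$, so $e_s\le3\Delta^1(s)$. In layer $0$ we have $e_s=0$.

If $e_s\le1/6$, then $\chi_sv^2_\pi(s)\ge1/3$, so action $\chi_s$ is better by at least $1/6$ at each gate $g$ of $s$. In all cases, the probability of playing $-\chi_s$ at $g$ is therefore at most $6e_s+6\Delta^2(g)$.

Suppose that, in every layer, the averages of $\Delta^1$ over sensors and of $\Delta^2$ over gates are at most $1/144$. Induction on $d$ then gives $\alpha_d\ge1-2\cdot24/144=2/3$ for all $d$.

So whenever $\alpha_{L+1}<2/3$, one player's average regret exceeds $1/144$ on a set of at least $K$ states. By Lemma 1(a),
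$$\mathrm{Gap}_p(\pi)>\frac1{144}\Big(\frac K{2S}\Big)^{1/p}\ge\frac{(8(L+2))^{-1/p}}{144}\ge\varepsilon .$$
The algorithm thus fails with probability greater than $1/2$, a contradiction. ∎

## 7 The Batch Scenario

The hidden kernel of Section 5 is the empirical kernel of a batch with $K=\Theta(\varepsilon^{-2})$ transitions for each sensor and action. It is described by $knK\log_2(2m)$ bits. By Proposition 1, finding a weak equilibrium of this empirical game takes as many questions as reading the whole batch, up to a constant factor.

Checking a candidate is much cheaper. For values bounded by $2$, the residual $f_{\nu,p}^{1/p}$ can be estimated to within $O(\varepsilon)$ with two backups, or with $O(S\log(1/\varepsilon))$ questions.

Theorem 2 applies to every search over strategies and values that computes its residuals from τ-backups. This includes derivative-free methods such as CMA-ES, with any parameterization. Polynomially finer accuracy does not restore geometric convergence: for $S\ge\varepsilon^{-3}$ and $\tau=S^{-O(1)}$, the theorem still requires $\Omega(\varepsilon^{-2})$ backups.

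## 8 Conclusion

Under bounded concentrability, backups do suffice to find a weak equilibrium of a general-sum MG, provided the algorithm keeps a model between them. In the regime of the table in Section 1, the optimal number is $\Theta(\varepsilon^{-2}\log S)$ for $1\le p\le2$. At fixed accuracy, the classical notion needs a number at least nearly linear in $S$.

These results have several limits.

- The upper bound counts only accesses to the kernel, and it solves a PPAD-hard problem in each round.
- The constants $A_0$ and $1/c$ in Theorem 2 are very large.
- For fixed $2<p<\infty$ and large $S$, a factor of up to $\log S$ separates our bounds.
- The lower bounds do not cover products with the transposed kernel, which gradient descent on the residual uses. We leave open whether such products remove the dependence on $S$.
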